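\documentclass[reprint,aps,prl,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vn}{{\bm n}}
\newcommand{\vl}{{\bm l}}
\newcommand{\vm}{{\bm m}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vo}{{\bm\omega}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\PP}{\mathcal P}
\newcommand{\CG}{\mathcal C}
\newcommand{\OO}{\mathrm O(3)}
\newcommand{\lmax}{l_{\max}}
\newcommand{\rc}{r_{\rm cut}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tensor-reduced atomic density representations converge at every correlation order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tensor-reduced atomic cluster expansion (TRACE) builds many-body features from products in which all factors share one embedding of the neighbour density. It spans the invariants of the full atomic cluster expansion (ACE) up to correlation order $\nu=3$, and from $\nu=4$ it misses couplings that no number of channels can supply. We prove that TRACE nevertheless converges to every ACE model of any order $\nu\ge3$, invariant or equivariant, with the same order, the same radial basis and fixed random weights, if the angular cutoff is allowed to grow. Values and forces converge at every environment. On environments whose bond angles avoid any fixed interval the convergence is exponential in the cutoff, and in general it cannot be faster. On a finite dataset, one random channel reproduces the order-$\nu$ ACE feature space exactly, for any number of chemical elements. We also determine the cost of uniform convergence on all environments with a given small minimum interatomic distance. With $p$ embeddings per channel and $\nu\ge4$, correlation order $2\nu-p$ is necessary and sufficient.
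\end{abstract}

\maketitle

Many machine learned interatomic potentials describe the surroundings of an atom through symmetrised products of its neighbour density~\cite{soap}. The atomic cluster expansion (ACE) collects these products into a complete linear basis~\cite{drautz,dusson}, but at correlation order $\nu$ the basis grows with the $\nu$th power of the number of chemical elements. Darby \emph{et al.}~\cite{darby} proposed mixing the element and radial indices into $K$ channels and multiplying each channel only by itself. The resulting tensor-reduced (TRACE) features are also the product basis of the MACE architecture~\cite{mace}. Their theoretical justification was that they recover ACE as $K$ increases.

An erratum to Ref.~\cite{darby} restricts this result to invariants of order $\nu\le3$. When two factors have the same angular degree, shared weights annihilate every coupling that is antisymmetric in those factors. Such couplings occur for scalars from $\nu=4$ and for vectors from $\nu=3$. The remedy given there is the tensor sketch, which has a separate embedding for each factor. The recent completeness theorem for MACE of Hordan \emph{et al.}~\cite{hordan} likewise modifies the architecture so that each factor has its own channel mixing. The underlying algebra is classical. Polarising the invariants of one copy of a representation need not give the invariants of several copies~\cite{schwarz}, whereas sufficiently many copies do suffice by Weyl's theorem~\cite{weyl,yarotsky}. Goff and Thompson~\cite{goff} resolve the permutation types of ACE couplings by Schur--Weyl duality. These results concern polynomial identities. They leave open whether the features with shared weights can \emph{approximate} the missing functions of the atomic positions.

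Here we show that they can, at every correlation order. The missing couplings can be traded for couplings of higher, pairwise distinct angular degrees, for which sharing weights is no restriction. We give the rate of this approximation and the exact increase in correlation order needed to make it uniform, with matching lower bounds. Table~\ref{tab} summarises the results, and the Supplemental Material contains the proofs.

We fix the species of the central atom. An environment $X$ is a list of $|X|$ neighbours, each with a direction $u_j\in\Sph$ and a label $\omega_j=(z_j,r_j)$ giving its species and its distance $0<r_j\le\rc$. Let $R_1,\dots,R_N$ be linearly independent functions of $\omega$, continuously differentiable in $r\in[0,\rc]$. The index $n$ includes the species, so our $N$ is the product $NS$ of Ref.~\cite{darby}. With real spherical harmonics $Y_l^m$, the ACE features of order $\nu$ are
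\begin{align}
A_{nlm}&=\sum_j R_n(\omega_j)Y_l^m(u_j),\\
B_{\vn\vl\eta}&=\sum_{\vm}\CG^{\vl\eta}_{\vm}\prod_{t=1}^{\nu}A_{n_tl_tm_t}.
\end{align}
The target takes values in a finite-dimensional orthogonal representation $V$ of $\OO$, which is trivial for an energy. The index $\eta$ runs over a basis of the equivariant couplings of the degrees $\vl$ to $V$. The TRACE features are
\begin{align}
\tilde A_{klm}&=\sum_n W^{kl}_nA_{nlm},\qquad k=1,\dots,K,\label{eq:embed}\\
\tilde B_{k\vl\eta}&=\sum_{\vm}\CG^{\vl\eta}_{\vm}\prod_{t=1}^{\nu}\tilde A_{kl_tm_t}.\label{eq:trace}
\end{align}
We call the weights \emph{random} if the $W^{kl}_n$, $l=0,1,2,\dots$, are independent standard Gaussians. In the tensor sketch the $t$th factor of Eq.~\eqref{eq:trace} uses weights $W^{tk}_n$ instead. A \emph{model} of order $\nu$ is a finite linear combination of features of that order, and sums of several orders are treated term by term. The largest degree occurring in a model is its \emph{cutoff}, written $L$ for the ACE target and $\lmax$ for its approximation.

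Expanding the products shows that the ACE models of order $\nu$ and cutoff at most $L$ are exactly the functions
\begin{align}
\varphi(X)&=\sum_{j_1,\dots,j_\nu}g(\omega_{j_1},\dots,\omega_{j_\nu};u_{j_1},\dots,u_{j_\nu}),\label{eq:kernel}\\
g(\vo;\vu)&=\sum_{\vn}g_{\vn}(\vu)\prod_tR_{n_t}(\omega_t),\quad g_{\vn}\in\PP_L.\label{eq:kernel2}
\end{align}
Here $\PP_L$ is the space of equivariant maps $(\Sph)^\nu\to V$ that are spherical polynomials of degree at most $L$ in each variable. We write $\|\cdot\|_2$ for the $L^2$ norm under the uniform probability measure, and $\|g\|=\sup_{\vo}\|g(\vo;\cdot)\|_2$ for the size of the kernel $g$.

\begin{table*}[t]
\caption{Ways of recovering an arbitrary ACE model of order $\nu$ built on $N$ element--radial functions. The first two rows are from Ref.~\cite{darby} and its erratum. Theorem~\ref{thm:lower} shows that the exponential rate and the order $2\nu-p$ are optimal for $\nu\ge4$.}
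\label{tab}
\begin{tabular}{llcccl}
\toprule
Result & Targets & Embeddings & Order & Channels & Agreement with ACE\\
\midrule
Tensor decomposition & invariant, $\nu\le3$ & $1$ & $\nu$ & $\le N^\nu$ & identity\\
Tensor sketch & all & $\nu$ & $\nu$ & $\le N^\nu$ & identity\\
\midrule
Theorem~\ref{thm:main} & all, $\nu\ge3$ & $1$ & $\nu$ & $N^\nu$ & exponential convergence, given an angular gap\\
Corollary~\ref{cor}(a) & all, $\nu\ge3$ & $1$ & $\nu$ & $N^\nu$ & convergence at every environment\\
Corollary~\ref{cor}(b) & all, $\nu\ge3$ & $1$ & $\nu$ & $1$ & exact on any finite dataset\\
Theorem~\ref{thm:uniform} & all & $p$ & $2\nu-p$ & $N^p$ & uniform convergence, given a minimum distance\\
Theorem~\ref{thm:uniform} & all & $1$ & $2\nu$ & $1$ & uniform convergence, given a minimum distance\\
\bottomrule
\end{tabular}
\end{table*}

Let $J\subset(-1,1)$ be a nonempty open interval, however short. We say that $X$ \emph{avoids} $J$ if no bond-angle cosine $u_j\cdot u_{j'}$ lies in $J$. Any finite set of environments avoids some $J$, together with all its sufficiently small distortions. So does the set of all environments whose bond angles exceed a fixed positive value.

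\begin{theorem}\label{thm:main}
Let $\nu\ge3$, let $V$ be arbitrary, and take $K=N^\nu$ channels with random weights. Almost surely the following holds. For every ACE model $\varphi$ of order $\nu$ with cutoff $L$ and kernel $g$, every $J$ and every $0<\eps<1$, there is a TRACE model $\tilde\varphi$ of order $\nu$ with
\begin{equation}
\lmax\le C(\nu,J)\,\bigl(L+1+\log(1/\eps)\bigr)\label{eq:rate}
\end{equation}
such that
\begin{equation}
|\varphi(X)-\tilde\varphi(X)|\le\eps\,\|g\|\,|X|^\nu\label{eq:error}
\end{equation}
for all $X$ that avoid $J$. If $\varphi$ is a tensor-sketch model with $\hat K$ channels, the same bounds hold with $K=\nu^\nu\hat K$ channels and suitably chosen weights.
\end{theorem}

The constant in Eq.~\eqref{eq:rate} does not depend on the radial basis or on the number of elements. By the last sentence of the theorem, any reduction in channels achieved with separate embeddings carries over to shared ones, up to a factor that depends on $\nu$ alone.

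The proof starts from the observation that, if $l_1,\dots,l_\nu$ are distinct, the factors in Eq.~\eqref{eq:trace} use unrelated weights. Let $\Delta_t$ be the spherical Laplacian in $u_t$. A kernel of the form
\begin{equation}
\prod_{s<t}(\Delta_s-\Delta_t)\,h\label{eq:vandermonde}
\end{equation}
contains only such degrees, so it is enough to write $g$ approximately in this form wherever the angles avoid $J$. We invert one factor $\Delta_s-\Delta_t$ at a time. Before doing so we multiply by a polynomial $q(u_s\cdot u_{s'})$, where $s'$ is a third slot. This polynomial is close to $1$ outside $J$ but has no low Legendre components, so it raises $l_s$ above $l_t$ while hardly changing the relevant values. Moving the spectrum of a function by changing it on a small set is an idea from Menshov's theory of trigonometric series~\cite{kozma}. The third slot lets us do this without breaking rotational symmetry.

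Two consequences require no assumption on the geometry.

\begin{corollary}\label{cor}
Let $\nu\ge3$, let $V$ be arbitrary and let the weights be random.

(a) For $K=N^\nu$, almost surely every ACE model of order $\nu$ is the limit of a sequence of TRACE models of order $\nu$ that converges, together with its first derivatives, at every environment.

(b) Fix a finite dataset whose observations are linear combinations of values and first derivatives of the model. For $K=1$, almost surely and for all large $\lmax$, the design matrix of the order-$\nu$ TRACE features has the same column space as that of all order-$\nu$ ACE features.
\end{corollary}

Part (b) bears on the rank test of Ref.~\cite{darby}. The erratum notes that comparing maximal ranks at $\nu=4$ could have exposed a difference between the two bases. Any such difference disappears at a sufficiently high angular cutoff.

Together with the exact result for invariants of orders one and two~\cite{darby}, Theorem~\ref{thm:main} covers all invariant ACE models. For general $V$ the condition $\nu\ge3$ is needed. A pseudovector of order two requires $l_1=l_2$ and an antisymmetric coupling, so all its TRACE features vanish.

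We next ask for convergence that is uniform over all bond angles. Call $X$ \emph{$\delta$-separated} if its neighbours are at mutual distance at least $\delta$. To treat TRACE and the tensor sketch together, we give each channel $p$ embedded densities,
\begin{equation}
\tilde A^e_{klm}=\sum_j\tilde R^e_{kl}(\omega_j)Y_l^m(u_j),\qquad e=1,\dots,p.\label{eq:pembed}
\end{equation}
The $\tilde R^e_{kl}$ may now be any continuous functions, as is appropriate for learned radial functions or an untruncated radial basis. A \emph{$p$-embedding model} of order at most $M$ is a finite sum $\sum_kF_k$, where $F_k$ is an equivariant polynomial of degree at most $M$ in the variables \eqref{eq:pembed} of channel $k$. The case $p=1$ is TRACE, and the tensor sketch has $p=M=\nu$.

\begin{theorem}\label{thm:uniform}
Let $1\le p\le\nu$ and $\delta>0$, and let $\varphi$ be an ACE model of order $\nu$ with arbitrary $V$. Then $\varphi$ can be approximated within $\eps$, uniformly on all $\delta$-separated environments and with $\lmax=\mathcal O(\log(1/\eps))$ as $\eps\to0$, by

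(a) a $p$-embedding model of order at most $2\nu-p$ with $N^p$ channels;

(b) a $1$-embedding model of order at most $2\nu$ with one channel.
\end{theorem}

The implied constant depends on $\varphi$ and $\delta$. The construction uses the self-interaction terms of the density product, which are usually regarded as artefacts to be removed~\cite{dusson,ho}. Two factors of high angular degree can be coupled so that only the terms in which both refer to the same neighbour survive. The pair then acts as one factor of low degree with a radial function of its own.

Neither the order in Theorem~\ref{thm:uniform}(a) nor the dependence on $\eps$ in Theorem~\ref{thm:main} can be improved.

\begin{theorem}\label{thm:lower}
For $N\ge\nu\ge4$ there are an invariant ACE model $\varphi_*$ of order $\nu$ and constants $c,\delta>0$ with the following properties, whatever the number of channels and the radial functions of the approximating model.

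(a) For $1\le p\le\nu$, every $p$-embedding model of order less than $2\nu-p$, with any cutoff, differs from $\varphi_*$ by at least $c$ on some $\delta$-separated environment with $\nu$ neighbours.

(b) If $\sup J<1$, there is a constant $C$ such that every $1$-embedding model of order at most $2\nu-2$ differs from $\varphi_*$ by at least $c\,e^{-C(\lmax+1)}$ on some $\delta$-separated environment with $\nu$ neighbours that avoids $J$.
\end{theorem}

Each embedding removed from the tensor sketch therefore costs exactly one correlation order. For example, uniform approximation of all order-four invariants with shared weights is possible at order seven and, for small $\delta$, impossible at order six.

In conclusion, the TRACE representation is systematically convergent at every correlation order, although it is not algebraically complete. The couplings lost through shared weights are recovered pointwise by raising the angular cutoff, and uniformly by also raising the order to $2\nu-1$. These are statements about expressive power, and we report no numerical tests. Our constant $C(\nu,J)$ grows quickly with $\nu$, the approximants of Theorem~\ref{thm:main} may be large on environments that do not avoid $J$, and the single-channel results replace channels by angular features without reducing the total number of features. How much of this recovery takes place at the small cutoffs used in practice remains open.

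\clearpage
\onecolumngrid
\section*{Supplemental Material}

Let $H_l$ be the space of spherical harmonics of degree $l$. The \emph{components} of a function on $(\Sph)^\nu$ are its orthogonal projections onto the spaces $H_{l_1}\otimes\dots\otimes H_{l_\nu}\otimes V$. These projections preserve equivariance, and $\Delta_t$ acts on the component $\vl$ as the scalar $-l_t(l_t+1)$. We put
\[
U_J=\{\vu\in(\Sph)^\nu:\ u_s\cdot u_t\notin J\text{ for all }s,t\}.
\]
If $X$ avoids $J$, then every tuple of directions in Eq.~\eqref{eq:kernel} lies in $U_J$. This includes tuples with repeated neighbours, because $1\notin J$.

\subsection{A Multiplier without Low Degrees}

\begin{lemma}\label{lem:q}
Given $J$ and an integer $\mu\ge0$, there is an integer $C_0\ge1$ such that for every integer $a\ge1$ some real polynomial $q$ satisfies:
\begin{enumerate}
\item[(i)] $\deg q\le C_0a$, and $|q|\le e^{C_0a}$ on $[-1,1]$;
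\item[(ii)] $q$ is orthogonal in $L^2[-1,1]$ to all polynomials of degree less than $a$;
\item[(iii)] $|(q-1)^{(i)}(x)|\le e^{-a}$ for $x\in[-1,1]\setminus J$ and $0\le i\le\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J=(x_-,x_+)$ and choose positive integers $\alpha,\beta$ with $x_0=(\alpha-\beta)/(\alpha+\beta)\in J$. The polynomial $(1+x)^\alpha(1-x)^\beta$ increases strictly on $[-1,x_0]$ and decreases strictly on $[x_0,1]$. Let $w$ be a positive multiple of it with $w(x_0)>1>w(x_\pm)$. By continuity there are $\rho,\gamma\in(0,1)$ such that $|w|\le\gamma$ on the closed complex $\rho$-neighbourhoods $E_-$ of $[-1,x_-]$ and $E_+$ of $[x_+,1]$. Let $\tau>0$ be the length of $\{x\in[-1,1]:w(x)\ge1\}$. For an integer $b\ge a$ define the polynomial
\[
\sigma(x)=\int_{-1}^xw(y)^b\,dy\Big/\int_{-1}^1w(y)^b\,dy .
\]
The denominator is at least $\tau$. Integrating along segments in the convex sets $E_\pm$ gives
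\[
|\sigma|\le3\gamma^b/\tau\quad\text{on }E_-,\qquad|\sigma-1|\le3\gamma^b/\tau\quad\text{on }E_+.
\]
In analogy with Rodrigues' formula, set
\[
Q=(1-\sigma)(x+1)^a+\sigma\,(x-1)^a,\qquad q=Q^{(a)}/a!\,.
\]
The polynomial $\sigma$ vanishes to order at least $a$ at $-1$, and $1-\sigma$ does so at $1$. Hence $Q$ vanishes to order at least $a$ at both endpoints, and $a$ integrations by parts give (ii).

With $G=(x-1)^a-(x+1)^a$ we have $Q=(x+1)^a+\sigma G=(x-1)^a+(\sigma-1)G$, so
\[
q-1=(\sigma G)^{(a)}/a!=\bigl((\sigma-1)G\bigr)^{(a)}/a!\,.
\]
Use the first expression on $[-1,x_-]$ and the second on $[x_+,1]$. Since $|G|\le2\cdot3^a$ on the disc $|x|\le2$, Cauchy's estimate gives
\[
|(q-1)^{(i)}|\le\frac{(a+i)!}{a!}\,\rho^{-a-i}\,\frac{6\cdot3^a\gamma^b}{\tau}
\le(a+\mu)^\mu\rho^{-a-\mu}\,\frac{6\cdot3^a\gamma^b}{\tau}
\]
on both intervals. This proves (iii) for $b=C'a$, with a large integer $C'$ depending only on $J$ and $\mu$.

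Finally, $\deg q\le\deg\sigma=(\alpha+\beta)b+1$. On $|x|\le2$ we have $|\sigma|\le3\tau^{-1}\max_{|y|\le2}|w(y)|^b$, so $|Q|\le e^{C''a}$ there, with $C''$ independent of $a$. Cauchy's estimate on unit discs gives $|q|\le e^{C''a}$ on $[-1,1]$, which proves (i).
\end{proof}

\subsection{Kernels with Distinct Angular Degrees}

\begin{proposition}\label{prop:T}
Given $\nu\ge3$, $J$ and an integer $l_0\ge0$, there is a constant $C$ with the following property. For all $L\ge0$ and $0<\eps<1$ there is a linear map $T:\PP_L\to\PP_{L'}$, with $L'\le C(L+1+\log(1/\eps))$, such that for every $f\in\PP_L$:
\begin{enumerate}
\item[(i)] in each nonzero component of $Tf$, the degrees $l_1,\dots,l_\nu$ are pairwise distinct and at least $l_0$;
\item[(ii)] $|Tf-f|+|\nabla(Tf-f)|\le\eps\|f\|_2$ at every point of $U_J$.
\end{enumerate}
\end{proposition}

\begin{proof}
List as $D_1,\dots,D_I$ the commuting operators
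\[
\Delta_s-\Delta_t\quad(1\le s<t\le\nu),\qquad\qquad\Delta_s+l(l+1)\quad(1\le s\le\nu,\ 0\le l<l_0).
\]
Their product annihilates every component excluded by (i). Let $s_i$ be the slot $s$ of $D_i$. Since $\nu\ge3$, we can choose a slot $s_i'$ that does not occur in $D_i$.

Put $\mu=2I+1$, take $C_0$ from Lemma~\ref{lem:q}, and let $C_1=2C_0$. Define
\[
a_0=L+1+l_0+\lceil\log(1/\eps)\rceil,\qquad a_i=\kappa^ia_0,
\]
where the integer $\kappa>2C_1$ will be fixed below. Let $q_i(\vu)=q(u_{s_i}\cdot u_{s_i'})$, with $q$ the polynomial of Lemma~\ref{lem:q} for $a=a_i$. Each $q_i$ is $\OO$-invariant and independent of $f$.

Starting from $h_0=f$, we construct functions $h_i$, depending linearly on $f$, with
\begin{equation}
D_ih_i=q_ih_{i-1},\qquad h_i\in\PP_{C_1a_i},\qquad\|h_i\|_2\le e^{C_1a_i}\|f\|_2 .\label{eq:induction}
\end{equation}
The last two conditions hold for $i=0$. Assume them for $i-1$, and write $d=C_1a_{i-1}$ and $s=s_i$. By Lemma~\ref{lem:q}(ii), $q$ is a combination of Legendre polynomials of degree at least $a_i>2d$. As a function of $u_s$, with the other variables fixed, $q_i$ is therefore orthogonal to all spherical polynomials of degree at most $2d$. In particular it is orthogonal to each coordinate of $h_{i-1}Y_l^m(u_s)$ for $l\le d$. Hence every nonzero component of $q_ih_{i-1}$ has $l_s>d\ge l_0$. It also has $l_t\le d$ for $t\notin\{s_i,s_i'\}$, because $q_i$ does not depend on $u_t$.

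It follows that $D_i$ acts on each nonzero component of $q_ih_{i-1}$ as a nonzero integer. Define $h_i$ by dividing each component by that integer. This preserves equivariance and increases neither the degree nor the $L^2$ norm. Lemma~\ref{lem:q}(i) and the inequality $C_1a_{i-1}+C_0a_i\le C_1a_i$ now give Eq.~\eqref{eq:induction}.

Set $Tf=D_1\cdots D_Ih_I$. Then (i) holds, and we may take $L'=C_1\kappa^Ia_0$. The first relation in Eq.~\eqref{eq:induction} gives the telescoping sum
\begin{equation}
Tf-f=\sum_{i=1}^ID_1\cdots D_{i-1}\bigl[(q_i-1)h_{i-1}\bigr].\label{eq:telescope}
\end{equation}
At points of $U_J$, Lemma~\ref{lem:q}(iii) and the chain rule bound $q_i-1$ and its derivatives up to order $\mu$ by a constant times $e^{-a_i}$. For $h\in\PP_d$, the addition theorem gives $\|h\|_\infty\le(d+1)^\nu\|h\|_2$. An infinitesimal rotation of one variable preserves the degree and, by Bernstein's inequality~\cite{be}, multiplies the supremum norm by at most $d$. So the derivatives of $h$ up to order $\mu$ are bounded by a constant times $(d+1)^{\nu+\mu}\|h\|_2$.

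The $D_i$ are differential operators of order two. By the Leibniz rule, the size of the $i$th term in Eq.~\eqref{eq:telescope} plus that of its gradient is, on $U_J$, at most
\[
C_2\,e^{-\kappa a_{i-1}}\,(C_1a_{i-1}+1)^{\nu+\mu}\,e^{C_1a_{i-1}}\,\|f\|_2,
\]
where $C_2$ depends only on $\nu$ and $l_0$. Since $a_{i-1}\ge1$, we can fix $\kappa=\kappa(\nu,J,l_0)$ so large that this is at most $I^{-1}e^{-a_{i-1}}\|f\|_2\le I^{-1}\eps\|f\|_2$. Summing over $i$ proves (ii).
\end{proof}

\subsection{Convergence at Fixed Correlation Order}

Substituting Eq.~\eqref{eq:embed} into Eq.~\eqref{eq:trace} gives
\begin{equation}
\tilde B_{k\vl\eta}=\sum_{\vn}\Bigl(\prod_{t=1}^\nu W^{kl_t}_{n_t}\Bigr)B_{\vn\vl\eta}.\label{eq:linear}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\vl$ have distinct entries. For $K=N^\nu$ the matrix in Eq.~\eqref{eq:linear}, with rows $k$ and columns $\vn$, is square. Its determinant is a nonzero polynomial in the weights. Indeed, label the channels by tuples $k=(k_1,\dots,k_\nu)$. As the $l_t$ are distinct, we may set $W^{kl_t}_n=\delta_{nk_t}$, which gives the identity matrix. There are countably many $\vl$, so for random weights all these matrices are almost surely invertible. On that event, every $B_{\vn\vl\eta}$ with distinct degrees is a linear combination of the $\tilde B_{k\vl\eta}$.

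Take $T$ from Proposition~\ref{prop:T} with $l_0=0$, and define $\tilde\varphi$ by replacing each $g_{\vn}$ in Eq.~\eqref{eq:kernel2} with $Tg_{\vn}$. This model involves only distinct degrees, so it is a TRACE model, and its cutoff satisfies Eq.~\eqref{eq:rate}. By linearity its kernel at $\vo$ is $T[g(\vo;\cdot)]$. If $X$ avoids $J$, each of the $|X|^\nu$ terms in Eq.~\eqref{eq:kernel} changes by at most $\eps\|g\|$. This is Eq.~\eqref{eq:error}.

A tensor-sketch model has kernel
\[
g(\vo;\vu)=\sum_{k=1}^{\hat K}g_k(\vu)\prod_tv_{kt}(\omega_t),\qquad v_{kt}=\sum_nW^{tk}_nR_n,\qquad g_k\in\PP_L .
\]
Applying $T$ replaces $g_k$ with $Tg_k$. The $k$th term is then an ACE model with distinct degrees on the $\nu$ radial functions $v_{k1},\dots,v_{k\nu}$. The first paragraph did not use linear independence of the radial functions, so it expresses this term with $\nu^\nu$ channels.
\end{proof}

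\begin{proof}[Proof of Corollary~\ref{cor}]
(a) For $i\ge2$ let $\tilde\varphi_i$ be the model just constructed, with $J_i=(1-2/i,\,1-1/i)$ and $\eps=1/i$. A fixed environment has finitely many bond-angle cosines. Each is either equal to $1$ or less than $1-2/i$ for all large $i$, so the environment eventually avoids $J_i$. By Proposition~\ref{prop:T}(ii), the functions $Tg_{\vn}$ and their gradients converge to those of $g_{\vn}$ at every tuple of its directions. The radial factors are unchanged, so $\tilde\varphi_i$ and its first derivatives converge to those of $\varphi$.

(b) Let $\mathcal V$ be the span of the columns of all order-$\nu$ ACE features, and let $D=\dim\mathcal V<\infty$. By Eq.~\eqref{eq:linear}, the TRACE columns lie in $\mathcal V$. Choose $J$ avoided by all environments in the dataset. For any $l_0$, Proposition~\ref{prop:T} shows that the ACE columns with distinct degrees, all at least $l_0$, span a dense subspace of $\mathcal V$. Since $D$ is finite, finitely many of them span $\mathcal V$. Apply this $D$ times, each time with $l_0$ above all degrees used before. We obtain finite, nonrandom families $\mathcal F_1,\dots,\mathcal F_D$ of ACE features with distinct degrees. Each family spans $\mathcal V$, and no degree occurs in two families.

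Reveal the weights $W^{1l}_n$ for the degrees in $\mathcal F_1,\mathcal F_2,\dots$ in turn. Suppose that the TRACE columns determined before step $i$ span a proper subspace of $\mathcal V$, and let $\xi$ be a nonzero linear functional on $\mathcal V$ that vanishes on them. Some $B_{\vn\vl\eta}\in\mathcal F_i$ has $\xi(B_{\vn\vl\eta})\ne0$. For this $\vl$ and $\eta$, different $\vn$ give different monomials in Eq.~\eqref{eq:linear}, because the $l_t$ are distinct. Thus $\xi(\tilde B_{1\vl\eta})$ is a nonzero polynomial in the weights revealed at step $i$, and it is almost surely nonzero conditionally on the earlier weights. The rank therefore increases at every step until it equals $D$.
\end{proof}

\subsection{Uniform Convergence through Self-Interaction}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We may assume $\delta\le\rc$. The number of neighbours in a $\delta$-separated environment is bounded, by comparing volumes. Choose a finite continuous partition of unity $\psi_i(r)\ge0$ on $[0,\rc]$ whose supports have diameter at most $\delta/2$. For each triple $\alpha=(n,i,\pm)$ put
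\[
f_\alpha=\sqrt{\psi_i\max(\pm R_n,0)},\qquad\text{so that}\qquad R_n=\sum_i\bigl(f_{(n,i,+)}^2-f_{(n,i,-)}^2\bigr).
\]
The function $f_\alpha$ is continuous and vanishes wherever $R_n$ does. If $j\ne j'$ and $f_\alpha(\omega_j)f_\alpha(\omega_{j'})\ne0$, then
\[
\delta^2\le(r_j-r_{j'})^2+2r_jr_{j'}(1-u_j\cdot u_{j'})\le\delta^2/4+2\rc^2(1-u_j\cdot u_{j'}),
\]
and hence
\begin{equation}
\frac{1+u_j\cdot u_{j'}}2\le\gamma:=1-\frac{3\delta^2}{16\rc^2}<1.\label{eq:gamma}
\end{equation}

Let $b\ge1$ be an integer. Number the triples $1,2,\dots$, and let $c_\alpha$ be $2b+2L+1$ times the number of $\alpha$. The bands of degrees $\mathcal I_\alpha=[c_\alpha-b-L,\,c_\alpha+b+L]$ are disjoint from each other and from $[0,L]$. With $P_l$ the Legendre polynomials, put
\[
\zeta_\alpha(x)=P_{c_\alpha}(x)\Bigl(\frac{1+x}2\Bigr)^b,\qquad
Q_{\alpha lm}=\sum_{j,j'}f_\alpha(\omega_j)f_\alpha(\omega_{j'})\,Y_l^m(u_j)\,\zeta_\alpha(u_j\cdot u_{j'})\qquad(l\le L).
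\]
By the triangle rule, the Legendre degrees of $\zeta_\alpha$ lie in $[c_\alpha-b,c_\alpha+b]$, and the degrees of $Y_l^m(u)\zeta_\alpha(u\cdot u')$ lie in $\mathcal I_\alpha$ in both variables. Consider any embedding with $\tilde R_{l'}=f_\alpha$ for all $\alpha$ and all $l'\in\mathcal I_\alpha$. Expanding $Y_l^m(u)\zeta_\alpha(u\cdot u')$ in spherical harmonics writes $(Q_{\alpha lm})_m$ as a quadratic function of this one embedded density. The function is equivariant, because $\zeta_\alpha(u\cdot u')$ is invariant.

We have $\zeta_\alpha(1)=1$, and $|P_l|\le1$ on $[-1,1]$. Separating the terms $j=j'$ and applying Eq.~\eqref{eq:gamma} to the others gives
\begin{equation}
A'_{nlm}:=\sum_i\bigl(Q_{(n,i,+)lm}-Q_{(n,i,-)lm}\bigr)=A_{nlm}+\mathcal O(\gamma^b)\qquad(l\le L),\label{eq:Aprime}
\end{equation}
uniformly on $\delta$-separated environments.

Write $A_n=(A_{nlm})_{l\le L,m}$ and $\varphi=\sum_{\vn}\Phi_{\vn}(A_{n_1},\dots,A_{n_\nu})$, with each $\Phi_{\vn}$ multilinear and equivariant. For (a), take one channel for each $k=(n_1,\dots,n_p)$. Set $\tilde R^e_{kl}=R_{n_e}$ for $l\le L$, set $\tilde R^e_{kl}=f_\alpha$ for $l\in\mathcal I_\alpha$, and set the other radial functions to zero. Then
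\[
F_k=\sum_{n_{p+1},\dots,n_\nu}\Phi_{\vn}\bigl(A_{n_1},\dots,A_{n_p},A'_{n_{p+1}},\dots,A'_{n_\nu}\bigr)
\]
is an equivariant polynomial of degree at most $p+2(\nu-p)=2\nu-p$ in the variables of channel $k$. For (b), replace all $\nu$ arguments of every $\Phi_{\vn}$ by the corresponding $A'_n$. This needs only one embedded density and gives degree at most $2\nu$. In both cases the $A_n$ are uniformly bounded, so the error is $\mathcal O(\gamma^b)$ by Eq.~\eqref{eq:Aprime}, while the cutoff is $\mathcal O(b)$.
\end{proof}

\subsection{Lower Bounds on the Order and the Cutoff}

\begin{lemma}\label{lem:psi}
For every $\nu\ge4$ there are $l_*\ge1$ and a nonzero $\OO$-invariant function $\Psi\in H_{l_*}^{\otimes\nu}$ that changes sign under every transposition of its arguments.
\end{lemma}

\begin{proof}
Put $d=2l_*+1-\nu$. The weights of $\bigwedge^\nu H_{l_*}$ are the sums of $\nu$ distinct integers in $[-l_*,l_*]$. The weight $i-\nu d/2$ therefore has multiplicity $\pi_i$, the number of partitions of $i$ that fit in a $\nu\times d$ box. The number of $\mathrm{SO}(3)$ invariants is the multiplicity of the weight $0$ minus that of the weight $-1$, namely $\pi_{\nu d/2}-\pi_{\nu d/2-1}$.

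For $\nu=4$ and $l_*=3$ this is $\pi_6-\pi_5=5-4=1$. For $\nu\ge5$ we use a theorem of Pak and Panova~\cite{pak}: if $\nu,d\ge5$, then $\pi_1<\pi_2<\dots<\pi_{\lfloor\nu d/2\rfloor}$, except for nine unordered pairs $(\nu,d)$, all with both entries at most $14$. Any even $l_*$ with $d\ge15$ thus gives an invariant. In both cases $\nu l_*$ is even, so inversion acts trivially.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Normalise $\|\Psi\|_2=1$, and let $\varphi_*$ be the ACE model with kernel $\Psi(\vu)\prod_{t=1}^\nu R_t(\omega_t)$. By antisymmetry, on an environment with $\nu$ neighbours,
\[
\varphi_*=\det\bigl[R_t(\omega_j)\bigr]_{t,j=1}^\nu\;\Psi(u_1,\dots,u_\nu).
\]
Since the $R_t$ are linearly independent, some labels $\omega_1,\dots,\omega_\nu$ make the determinant nonzero. By continuity we may take their radii to be distinct. Fix these labels, let $c$ be the absolute value of the determinant, and let $\delta$ be the smallest difference between two of the radii. The environment is then $\delta$-separated for every $\vu\in(\Sph)^\nu$, and we regard all models as functions of $\vu$.

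(a) We claim that every $p$-embedding model $\tilde\varphi$ of order at most $2\nu-p-1$ is orthogonal to $\Psi$. It suffices to treat one channel. Its contribution is $F(y_1+\dots+y_\nu)$, where $F$ is a polynomial and
\[
y_j=\bigl(\tilde R^e_l(\omega_j)Y_l^m(u_j)\bigr)_{e,l,m}.
\]
Regard the $y_j$ as independent vector variables, and split $F(y_1+\dots+y_\nu)$ into parts $F_{\bm d}$ that are homogeneous of degree $d_j$ in $y_j$. We have $\sum_jd_j\le2\nu-p-1$. If some $d_j=0$, then $F_{\bm d}$ does not depend on $u_j$, and it is orthogonal to $\Psi$ because $l_*\ge1$.

Otherwise the set $E=\{j:d_j=1\}$ has at least $2\nu-\sum_jd_j\ge p+1$ elements. The polynomial $F_{\bm d}$ is linear in each $y_j$ with $j\in E$. It is also symmetric in these variables, because $F(y_1+\dots+y_\nu)$ is. By linearity, only the entries of $y_j$ with $l=l_*$ contribute to $\langle F_{\bm d},\Psi\rangle$ when $j\in E$. These entries form the tensor
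\[
w_j\otimes\bigl(Y_{l_*}^m(u_j)\bigr)_m,\qquad w_j=\bigl(\tilde R^e_{l_*}(\omega_j)\bigr)_e\in\R^p .
\]
Letting the $w_j$ vary freely, $\langle F_{\bm d},\Psi\rangle$ becomes a multilinear form in $(w_j)_{j\in E}$. Exchange $w_s$ and $w_t$, and at the same time rename the integration variables $u_s\leftrightarrow u_t$. This leaves $F_{\bm d}$ unchanged and reverses the sign of $\Psi$, so the form is alternating. An alternating form in more than $p$ vectors of $\R^p$ is zero, which proves the claim. It follows that
\begin{equation}
\max_{\vu}|\varphi_*-\tilde\varphi|\ge\|\varphi_*-\tilde\varphi\|_2\ge|\langle\varphi_*-\tilde\varphi,\Psi\rangle|=c .\label{eq:gap}
\end{equation}

(b) Let $p=1$ and $f=\varphi_*-\tilde\varphi$. In each $u_j$, $f$ is a spherical polynomial of degree at most $d=l_*+(2\nu-2)\lmax$. Since $\sup J<1$, a sufficiently small closed spherical cap $\Gamma$ satisfies $\Gamma^\nu\subset U_J$. We use the Remez inequality~\cite{be} in the following form: for a fixed arc of positive length there is a constant $C_3$ such that the maximum modulus on the circle of a trigonometric polynomial of degree at most $d$ is at most $e^{C_3d}$ times its maximum modulus on the arc. Apply it along the great circles through the centre of $\Gamma$, in each of the $\nu$ variables in turn. Together with Eq.~\eqref{eq:gap}, this gives
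\[
\max_{\Gamma^\nu}|f|\ge e^{-\nu C_3d}\max_{(\Sph)^\nu}|f|\ge c\,e^{-C(\lmax+1)},
\]
where $C$ depends only on $\nu$, $l_*$ and $J$.
\end{proof}

\end{document}
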